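# The Exact Minimax Regret of Linear Bandits on Hypercubes and Product Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading term of the minimax regret of Gaussian linear bandits whose arms form a high-dimensional product $A^n$. The learner fills each of $n$ slots with an element of a compact set $A$ and observes only the total reward. We show that the minimax regret after $T$ stages is $(C+o(1))\sigma n\sqrt T$ as $n\to\infty$, throughout the range $T\gtrsim n^2$ in which this rate is possible. The coefficient $C$ is the value of a game played on a single slot, in which a distribution over $A$ earns the reward of its mean and yields information equal to its covariance. For the hypercube with $T\gg n^2$, the game is one-dimensional and $0.67<C<0.751$. The same method determines the leading term for $\ell_p$ balls with $2<p<\infty$ when $T$ is proportional to $n^2$.

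## 1 Introduction

We study the leading constant in the minimax regret of stochastic linear bandits. The worst-case regret in dimension $d$ has long been known to be of order $d\sqrt T$, up to logarithmic factors. Two standard witnesses of this rate are product sets: a product of circles (Dani, Hayes, and Kakade 2008) and the hypercube (Lattimore and Szepesvári 2020). To our knowledge, the optimal constant was not known for either set, nor was the normalized minimax regret known to converge. We prove convergence and identify the limit for the powers of every compact set.

Product sets arise whenever many decisions are evaluated through one outcome. A web page has many components, each with several variants, and a visit produces one response. A factorial trial switches many treatments on or off and records one measurement per patient. In such experiments, each factor must be learned while all the others are being adjusted. Our results quantify the cost of this interference, which is invisible at the level of rates.

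### 1.1 Contributions

We introduce a single-slot problem, the *covariance game*, and show that its value is the limiting regret per slot. The upper bound is attained by an algorithm that runs one copy of a single-slot strategy in every slot and serves all copies from a shared regression. The lower bound converts any policy for $n$ slots, however adaptive, into a strategy for the game. It shows that a typical slot gains no information from slow changes in its average action.

For the hypercube, we locate the constant between $0.67$ and $0.751$. The constant for one coordinate in isolation is at most about $0.53$, so minimax regret is not additive over coordinates. We also extend the characterization to $\ell_p$ balls, whose coordinates are coupled by a common budget.

The limits are characterized as values of games whose dimension does not grow with $n$. We do not obtain closed forms for them, and our result for $\ell_p$ balls does not cover $T\gg n^2$.

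### 1.2 Related Literature

The rate $d\sqrt T$ was established, up to logarithms, by Dani, Hayes, and Kakade (2008), Rusmevichientong and Tsitsiklis (2010), and Abbasi-Yadkori, Pál, and Szepesvári (2011). For the hypercube with unit noise, the textbook lower bound is $(e^{-2}/8)d\sqrt T\approx0.017d\sqrt T$ (Lattimore and Szepesvári 2020, Theorem 24.1). Zhang, Hadiji, and Combes (2025) determine the regret on ellipsoids up to a universal factor. Bubeck, Cohen, and Li (2018) study rates on $\ell_p$ balls in the adversarial model. These results do not identify the leading constant.

Constants are better understood when the number of arms is fixed. Vogel (1960) bounded the minimax constant of the two-armed bandit, and Kolnogorov (2020) gave a limiting description of the Gaussian case. Diffusion limits for finitely many arms appear in Kuang and Wager (2024) and Adusumilli (2025). Singhvi, Zou, and Bhattacharjee (2026) study exact Bayes regret in high-dimensional Gaussian bandits, whereas we consider minimax regret on fixed product sets.

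Closest in structure are factored bandits (Zimmert and Seldin 2018) and semiparametric bandits (Greenewald et al. 2017; Krishnamurthy, Wu, and Syrgkanis 2018). These works use randomized comparisons or centered actions to remove an unknown contribution to the reward. Our lower bound shows that, on large products, no policy improves asymptotically on the best use of centered actions.

We borrow several tools. Gaussian sample splitting is known as data thinning (Neufeld et al. 2024). Khezeli and Bitar (2020) blend an intended arm with a random exploratory arm and control the smallest eigenvalue of the information matrix by matrix concentration; Lemma 4 applies this device to distributions. Lemma 1 uses the log-determinant design of Foster et al. (2020), with a recursion on gap estimates in the style of Simchi-Levi and Xu (2022). The numerical upper bound for the hypercube uses Vogel's sequential test.

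### 1.3 Organization

Section 2 fixes notation, and Section 3 defines the bandit problem and the covariance game. Section 4 describes the algorithm. Section 5 states the main results, which Section 6 specializes to the hypercube. The proofs are in the Appendices.

## 2 Notation

We write $\|x\|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $\preceq$ for the positive semidefinite order. A probability distribution $\pi$ has mean $m(\pi)$ and covariance matrix $\Sigma(\pi)$. Covariance is concave: for convex weights $a_l$,
$$\Sigma\Big(\sum_l a_l\pi_l\Big)\succeq\sum_l a_l\Sigma(\pi_l).\tag{1}$$
For $x\in\mathbb R^n$ and a distribution $\nu$ on $\mathbb R$, we use the normalized norms $|x|_p=(n^{-1}\sum_i|x_i|^p)^{1/p}$ and $|\nu|_p=(\int|s|^p\,d\nu(s))^{1/p}$.

## 3 Problem Formulation

### 3.1 Linear Bandit Model

Let $A\subset\mathbb R^k$ be compact and not contained in an affine hyperplane. At stage $t$, the learner selects $X_t=(X_{t,1},\dots,X_{t,n})$ from $\mathcal X=A^n$ and observes
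$$Y_t=\langle X_t,\theta\rangle+\sigma\zeta_t,$$
where $\theta=(\theta_1,\dots,\theta_n)$ is unknown.

**Assumption 1.** The variables $\zeta_t$ are independent standard Gaussians, and $\sigma>0$ is known.

**Assumption 2.** For a known $B>0$, we have $\langle x-x',\theta\rangle\le B$ for all $x,x'\in\mathcal X$.

Our results are unchanged if an unknown constant is added to all rewards, since the algorithm fits an intercept. They therefore cover slots with $k+1$ unrelated options, by taking $A=\{0,e_1,\dots,e_k\}$.

**Policies and Regret.** A policy chooses each arm from past observations and independent randomness, and may depend on $T$. Its regret and the minimax regret are
$$R_T(\theta)=\mathbb E\sum_{t=1}^T\max_{x\in\mathcal X}\langle x-X_t,\theta\rangle,\qquad R^*_{n,T}=\inf_{\text{policies}}\ \sup_\theta R_T(\theta),$$
where $\theta$ ranges over the parameters allowed by Assumption 2.

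For $\mu\in\mathbb R^k$, define the gap and the width
$$\Delta_\mu(x)=\max_{y\in A}\langle y-x,\mu\rangle,\qquad w(\mu)=\max_{x\in A}\Delta_\mu(x).$$
We write $\Delta_\mu(\pi)=\Delta_\mu(m(\pi))$. The width is a norm, and $|\Delta_\mu-\Delta_{\mu'}|\le w(\mu-\mu')$ on the convex hull of $A$. We work in the units
$$\mu_i=\frac{\sqrt T}{\sigma}\theta_i,\qquad \rho_n=\frac{B\sqrt T}{\sigma n}.$$
On $A^n$, Assumption 2 reads $n^{-1}\sum_iw(\mu_i)\le\rho_n$.

After an invertible linear change of coordinates, there is a distribution $\pi_0$ on $A$ with $\Sigma(\pi_0)=I$. Let $D\ge1$ be the diameter of $A$ in these coordinates, and set $\kappa=\lceil D^2\rceil+1$. Then $w(\mu)\le D\|\mu\|$, and $\Sigma(\pi)\preceq D^2I$ for every $\pi$ on $A$.

### 3.2 The Covariance Game

For $Q\succeq0$, a *$Q$-sample* of $\mu$ is a random vector with law $\mathcal N(Q\mu,Q)$. It is the sufficient statistic of a Gaussian regression with information matrix $Q$.

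**Definition 1 (Covariance Game).** A parameter $\mu\in\mathbb R^k$ is unknown. At each step $j=1,\dots,K$, a *$K$-step strategy* $S$ chooses a distribution $\pi_j$ on $A$, using its past observations and independent randomness. It then observes a fresh $(\Sigma(\pi_j)/K)$-sample of $\mu$. Its regret is
$$r_S(\mu)=\frac1K\sum_{j=1}^K\mathbb E\,\Delta_\mu(\pi_j).$$
The value of the game is
$$C(\rho)=\sup_{\nu:\ \int w\,d\nu\le\rho}\ \inf_S\int r_S\,d\nu,\qquad C(\infty)=\sup_{\rho<\infty}C(\rho),\tag{2}$$
where $\nu$ is a prior on $\mathbb R^k$ and $S$ may have any finite number of steps.

A $K$-step strategy can be run in $JK$ steps by repeating each distribution $J$ times and adding the samples. In particular, a random choice between two strategies is a strategy.

**Lemma 1.** Each $r_S$ is continuous. The function $C$ is nondecreasing and concave on $(0,\infty)$, and $0<C(\rho)\le58k$ for all $\rho\in(0,\infty]$.

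**Relationship to Semiparametric Bandits.** In an ordinary linear bandit, the information supplied by $\pi$ is its second moment $\Sigma(\pi)+m(\pi)m(\pi)^\top$. The game withholds the second term, as if every step had its own unknown intercept. The bandit of Section 3.1 has no such drifting intercept. We will show that the other slots act as one.

## 4 A Parallel Bandit Algorithm

The algorithm divides the horizon into $K$ batches. In each batch, every slot requests a distribution, and one regression supplies all the slots with their samples. We first show that few batches are needed.

### 4.1 A Reserve of Information

**Lemma 2 (Splitting).** If $0\preceq P\preceq Q$, then a $Q$-sample can be split, without knowledge of $\mu$, into a $P$-sample and an independent $(Q-P)$-sample.

A learner can therefore keep a *reserve*: a sample that it uses only through splitting. It deposits a fresh sample by adding it to the reserve, and withdraws a $P$-sample using Lemma 2. The *balance* is the sum of the deposited matrices minus the sum of the withdrawn ones.

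Suppose that all these matrices are chosen using only previously withdrawn samples and independent randomness. By induction, conditionally on that information, the reserve is a $Q$-sample with $Q$ equal to the balance. Withdrawals thus have exactly the law of fresh samples, as long as the balance remains positive semidefinite.

With a reserve, the learner can simulate many steps in advance and then play their average.

**Lemma 3 (Few Steps).** For every strategy $S$ and every $K\ge1$, there is a $K$-step strategy $S'$ with $r_{S'}(\mu)\le r_S(\mu)+\kappa w(\mu)/K$ for all $\mu$.

In particular, restricting (2) to $K$-step strategies increases $C(\rho)$ by at most $\kappa\rho/K$.

### 4.2 Shared Least Squares

Fix $\varepsilon\in(0,1/2]$, a nominal batch length $N>0$, and requested distributions $\pi_1,\dots,\pi_n$. Define
$$N_0=\frac{4nD^2}{\varepsilon^2}\log\frac{nk+1}{\varepsilon},\qquad \tilde\pi_i=\frac{N\pi_i+N_0\pi_0}{N+N_0},\qquad \ell=\Big\lceil\frac{N+N_0}{1-\varepsilon}\Big\rceil.$$
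Let $\phi(x)\in\mathbb R^{nk+1}$ consist of the constant $1$ followed by the vectors $\Sigma(\tilde\pi_i)^{-1/2}(x_i-m(\tilde\pi_i))$.

Draw a list of $\ell$ independent arms from $\tilde\pi_1\otimes\dots\otimes\tilde\pi_n$. Accept the list if
$$\sum_{x\text{ in the list}}\phi(x)\phi(x)^\top\succeq(N+N_0)I,\tag{3}$$
and otherwise draw again. Only the accepted list is played.

**Lemma 4 (Shared Batch).** A list is accepted with probability at least $1-\varepsilon$. From its rewards, the learner can construct independent $(N\Sigma(\pi_i)/T)$-samples of $\mu_i$ for $i=1,\dots,n$. This remains true if the rewards contain an unknown additive constant.

**Algorithm 1: Parallel Play**

1. **Input:** a $K$-step strategy $S$, the horizon $T$, and $\varepsilon\in(0,1/2]$.
2. Start $n$ independent copies of $S$, and set $N=T/K$.
3. **For** $j=1,\dots,K$, stopping once $T$ arms have been played:
   - Collect the distribution requested by each copy.
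   - Draw lists until (3) holds, and play the accepted list.
   - Give each copy its sample from Lemma 4.

## 5 Theoretical Results

We begin with a guarantee that holds for every dimension and horizon.

**Theorem 1 (Upper Bound).** For all $n,T,K\ge1$ and $\varepsilon\in(0,1/2]$, there is a $K$-step strategy with which Algorithm 1 satisfies
$$R_T(\theta)\le(1+10\varepsilon)\Big[(C(\rho_n)+\varepsilon)\,\sigma n\sqrt T+\frac{\kappa BT}{K}+BKN_0\Big]$$
for every $\theta$ allowed by Assumption 2.

Our main result shows that the leading term cannot be improved.

**Theorem 2 (Exact Minimax Regret).** Fix $A$, $B$, and $\sigma$. Let $n\to\infty$, with $T=T_n$ such that $\rho_n\to\rho\in(0,\infty]$. Then
$$\frac{R^*_{n,T}}{\sigma n\sqrt T}\longrightarrow C(\rho).$$

If $\rho_n\to0$, every policy has regret at most $BT=o(n\sqrt T)$. The theorem therefore covers the whole range in which the rate $n\sqrt T$ is possible. When $\rho$ is finite, Theorem 1 approaches the optimal constant to any fixed accuracy with a number of batches independent of $n$ and $T$.

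We outline the lower bound. We draw the parameters of the slots independently from a prior and perturb each by a small Gaussian. Integrating out the perturbation replaces the information matrix $V$ by $V(I+\delta V)^{-1}$, whose eigenvalues are at most $1/\delta$. If time is cut into $K$ blocks, the block averages of the arms contribute a matrix of rank at most $K$ to $V$. Their total contribution is then at most $K/\delta$, shared among $n$ slots. A typical slot is left with only its covariance within blocks. A player of the covariance game can therefore simulate the entire bandit from a small reserve.

We next consider $\ell_p$ balls with $2<p<\infty$. Let $q=p/(p-1)$. A *strategy on the line* is a strategy for $A=[-R,R]$, for some $R\ge1$. Define its cost at step $j$ and its gain by
$$c_j(\mu)=\mathbb E\int|x|^p\,d\pi_j(x),\qquad \Gamma_S(\mu)=\frac\mu K\sum_{j=1}^K\mathbb E\,m(\pi_j).$$
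Call it *$\nu$-feasible* if $\int c_j\,d\nu\le1$ for all $j$, and set
$$C_p(\rho)=\sup_{\nu:\ 2|\nu|_q\le\rho}\Big\{|\nu|_q-\sup_{S\ \nu\text{-feasible}}\int\Gamma_S\,d\nu\Big\}.\tag{4}$$

**Theorem 3 ($\ell_p$ Balls).** Let $\mathcal X$ be the unit $\ell_p$ ball in $\mathbb R^n$, with $2<p<\infty$. Fix $B$ and $\sigma$. If $n\to\infty$ and $\rho_n\to\rho\in(0,\infty)$, then $R^*_{n,T}/(\sigma n\sqrt T)\to C_p(\rho)$.

## 6 Results for the Hypercube

### 6.1 Bounds on the Constant

Let $A=\{-1,1\}$. At each step of the game, the player chooses a mean $a\in[-1,1]$. It incurs regret at rate $|\mu|-a\mu$ and acquires information at rate $1-a^2$. For $A=[-1,1]$, smaller information rates are also available.

**Theorem 4.** For $A=\{-1,1\}$ and for $A=[-1,1]$, we have $0.67<C(\infty)<0.751$.

### 6.2 Comparison with Separate Feedback

Suppose instead that each coordinate of $\{-1,1\}^n$ returns its own reward, with noise variance $\sigma^2$. Playing the sign of the empirical mean in coordinate $i$ incurs regret at most
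$$|\theta_i|+\sigma\sqrt T\,\sup_{h>0}\ 2h\int_0^1\Phi(-h\sqrt t)\,dt,$$
where $\Phi$ is the standard Gaussian distribution function. The supremum is numerically about $0.53$. The same experiment arises for coordinate $i$ when the other parameters are revealed. Lower bounds that reveal the other coordinates therefore cannot reach the true constant.

## Appendices

### A.1 Proof of Lemma 1

By the chain rule, the relative entropy between the transcripts under $\mu$ and $\mu'$ is at most $D^2\|\mu-\mu'\|^2/2$. Pinsker's inequality then gives continuity of $r_S$. Since $\Delta_\mu+\Delta_{-\mu}=w(\mu)$, it also gives
$$r_S(\mu)+r_S(-\mu)\ge w(\mu)(1-D\|\mu\|).$$
Taking a small $\mu\ne0$ shows that $C(\rho)>0$. Monotonicity is immediate. Concavity follows by mixing priors, since $\inf_S\int r_S\,d\nu$ is concave in $\nu$.

For the upper bound, write $\Delta=\Delta_\mu$, and measure the error of an estimate $v$ by
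$$e(v)=\max_{x,y\in\operatorname{conv}A}\Big\{\langle x-y,v-\mu\rangle-\frac{\Delta(x)+\Delta(y)}2\Big\}.$$
Given $v$, consider a phase of duration $s$, and put $\gamma=2/\sqrt s$. Play a distribution $\pi$ that maximizes $\langle m(\pi),v\rangle+\gamma\log\det\Sigma(\pi)$. A maximizer exists by compactness. Let $m$ be its mean and $\Sigma\succ0$ its covariance. Differentiating toward a point mass at $x\in A$ gives
$$\gamma\|x-m\|^2_{\Sigma^{-1}}\le\gamma k+\langle m-x,v\rangle.$$
This extends to $\operatorname{conv}A$ by convexity. By the definition of $e$,
$$\gamma\|x-m\|^2_{\Sigma^{-1}}+\tfrac12\Delta(m)\le\gamma k+e(v)+\tfrac32\Delta(x).\tag{5}$$
Taking $x$ optimal yields $\Delta(m)\le2(\gamma k+e(v))$.

The phase produces a new estimate $v'=\mu+(s\Sigma)^{-1/2}\xi$, with $\xi$ standard Gaussian. By Cauchy–Schwarz and (5),
$$|\langle x-m,v'-\mu\rangle|\le\frac\gamma4\|x-m\|_{\Sigma^{-1}}^2+\frac{\|\xi\|^2}{\gamma s}\le\frac{\gamma k+e(v)}4+\frac38\Delta(x)+\frac{\|\xi\|^2}{\gamma s}.$$
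Adding the bounds for $x$ and $y$ gives $\mathbb Ee(v')\le\frac12\mathbb Ee(v)+2k/\sqrt s$. Hence $\mathbb Ee(v)\le10k/\sqrt s$ implies $\mathbb Ee(v')\le10k/\sqrt{2s}$.

Now draw $\mu$ from a prior with $\int w\,d\nu<\infty$. Use phases of durations $s_j=2^{j-1}/(2^J-1)$ for $j=1,\dots,J$, starting from $v=0$. Since $e(0)\le w(\mu)$, the induction starts when $J$ is large. The Bayes regret is at most $24k\sum_j\sqrt{s_j}\le24k/(\sqrt2-1)<58k$. ∎

### A.2 Proof of Lemma 2

Let $Z$ be the $Q$-sample and $Q^+$ the pseudoinverse of $Q$. Since $0\preceq P\preceq Q$, we have $PQ^+Q=P$ and $PQ^+P\preceq P$. Set $Z'=PQ^+Z+\xi$, with independent $\xi\sim\mathcal N(0,P-PQ^+P)$. Then $Z'$ has mean $P\mu$ and covariance $P$, and $\operatorname{Cov}(Z',Z)=P$. Thus $Z-Z'$ is a $(Q-P)$-sample that is uncorrelated with $Z'$. The two are jointly Gaussian, hence independent. ∎

### A.3 Proof of Lemma 3

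If $K\le\kappa$, always play $\pi_0$. Otherwise, regard $S$ as a $JK$-step strategy and group its steps into $K$ blocks.

The strategy $S'$ plays $\pi_0$ for $\kappa$ steps and deposits the samples, which gives a balance of $\kappa I/K$. It then repeats the following operation. It simulates one block of $S$ from the reserve, plays the average $\bar\pi$ of the distributions in that block, and deposits the resulting sample.

By (1), the withdrawals in a block total at most $\Sigma(\bar\pi)/K\preceq D^2I/K$. The reserve covers them, and the deposit restores the balance to at least $\kappa I/K$. The initial steps cost at most $\kappa w(\mu)/K$. The other steps have the same expected regret as the first $K-\kappa$ blocks of $S$. ∎

### A.4 Proof of Lemma 4

We use the matrix Chernoff bound (Tropp 2012, Corollary 5.2 and Remark 5.3). If $\phi_1,\dots,\phi_\ell\in\mathbb R^r$ are independent, with $\mathbb E\phi_t\phi_t^\top=I$ and $\|\phi_t\|^2\le\Lambda$, then
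$$\mathbb P\Big(\lambda_{\min}\Big(\sum_t\phi_t\phi_t^\top\Big)\le(1-\varepsilon)\ell\Big)\le r\exp\Big(-\frac{\varepsilon^2\ell}{2\Lambda}\Big).$$
Independence of the slots gives $\mathbb E\phi\phi^\top=I$. By (1),
$$(N+N_0)\Sigma(\tilde\pi_i)\succeq N\Sigma(\pi_i)+N_0I.\tag{6}$$
We may therefore take $\Lambda=2nD^2(N+N_0)/N_0$. The rejection probability is at most $(nk+1)\exp(-\varepsilon^2N_0/(4nD^2))=\varepsilon$.

Condition on the accepted list. The mean reward is linear in $\phi(x)$, with coefficient $\Sigma(\tilde\pi_i)^{1/2}\theta_i$ on slot $i$. Any additive constant is absorbed by the intercept. By (3), ordinary least squares estimates the coefficients with a centered Gaussian error of covariance at most $\sigma^2I/(N+N_0)$.

By (6), the resulting estimate $\hat\mu$ of $(\mu_1,\dots,\mu_n)$ has a precision matrix $Q$ that dominates the block-diagonal matrix $P$ with blocks $N\Sigma(\pi_i)/T$. The vector $Q\hat\mu$ is a $Q$-sample. Lemma 2 extracts a $P$-sample from it, and the blocks of this sample are independent. ∎

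### A.5 Proof of Theorem 1

Consider the priors supported on $\{w\le n\rho_n\}$ with $\int w\,d\nu\le\rho_n$. They form a convex, weakly compact set. The payoff $\int r_S\,d\nu$ is continuous and affine in $\nu$, and is affine under mixing of strategies. Under these conditions, Fan's minimax theorem (1953, Theorem 2) allows the supremum and infimum to be exchanged. Hence some $S$ has payoff at most $C(\rho_n)+\varepsilon$ against all these priors.

The empirical distribution of $\mu_1,\dots,\mu_n$ is such a prior. The strategy $S'$ of Lemma 3 therefore satisfies
$$\sigma\sqrt T\sum_ir_{S'}(\mu_i)\le(C(\rho_n)+\varepsilon)\sigma n\sqrt T+\frac{\kappa BT}K.\tag{7}$$

Run Algorithm 1 with $S'$. The batches contain at least $T$ stages in total, and completing them can only increase the regret. Conditioning on acceptance increases the expectation of a nonnegative variable by a factor of at most $1/(1-\varepsilon)$. Also $\ell\le(1+\varepsilon)(N+N_0)/(1-\varepsilon)$. Given the past, the expected regret of a batch is thus at most
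$$\frac{1+\varepsilon}{(1-\varepsilon)^2}\Big[\frac TK\sum_i\Delta_{\theta_i}(\pi_i)+N_0B\Big].$$
The leading factor is at most $1+10\varepsilon$. By Lemma 4, copy $i$ plays exactly the covariance game with parameter $\mu_i$. Summing over batches and using (7) completes the proof. ∎

### A.6 Proof of Theorem 2

*Upper bound.* Fix $\varepsilon$ and take $K=\lceil\sqrt{T/N_0}\rceil$ in Theorem 1. After division by $\sigma n\sqrt T$, the last two terms are $O(\sqrt{\log(n)/n}+\log(n)/\sqrt T)$, which tends to zero. Lemma 1 gives $C(\rho_n)\to C(\rho)$. Finally, let $\varepsilon\to0$.

*Lower bound.* Fix a prior $\nu$ with $\bar w=\int w\,d\nu<\rho$. Fix $\delta>0$ with $\bar w+D\sqrt{k\delta}<\rho$, and an integer $K>\kappa$. Take a policy whose worst-case regret is at most $R^*_{n,T}+1$, and run it with
$$\mu_i=u_i+\sqrt\delta\,\xi_i,$$
where all $u_i\sim\nu$ and $\xi_i\sim\mathcal N(0,I)$ are independent.

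Let $N=\lfloor T/K\rfloor$. Block $j$ consists of stages $(j-1)N+1,\dots,jN$. Let $\hat\pi_{j,i}$ be the empirical distribution of $X_{t,i}$ over that block. The next lemma, proved in Appendix A.7, holds for any arm set.

**Lemma 5 (Information about One Slot).** There are vectors $z_t=(z_{t,1},\dots,z_{t,n})$ and scalars $o_t$ and $s_t>0$, computable from $X_1,Y_1,\dots,Y_{t-1},X_t$, with the following properties.

1. Given $u$ and the history up to the choice of $X_t$, the variable $Y_t/\sigma$ has the law of $o_t+s_t(\langle z_t,u\rangle+\xi)$, where $\xi\sim\mathcal N(0,1)$.
2. On every trajectory, all but at most $K^3/\delta$ slots $i$ satisfy
$$\sum_{t\le jN}z_{t,i}z_{t,i}^\top\preceq\frac1K\Big(I+\sum_{l\le j}\Sigma(\hat\pi_{l,i})\Big)\quad\text{for all }j\le K.\tag{8}$$

Call a slot *bad* if it violates (8). We construct a $K$-step strategy $S$ for the covariance game. It draws a uniform slot $\iota$ and treats its own unknown parameter as $u_\iota$. It draws the other $u_i$ from $\nu$. It plays $\pi_0$ for $\kappa$ steps and deposits the samples.

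For $j=1,\dots,K-\kappa$, the strategy simulates block $j$ of the bandit, plays $\hat\pi_{j,\iota}$, and deposits the sample. By part 1 of Lemma 5, simulating stage $t$ requires only a draw from $\mathcal N(\langle z_{t,\iota},u_\iota\rangle,1)$. The strategy obtains this by withdrawing a $z_{t,\iota}z_{t,\iota}^\top$-sample, or by generating noise if $z_{t,\iota}=0$. If the balance cannot cover a withdrawal, it stops the simulation and plays $\pi_0$ thereafter.

During block $j$, the deposits total
$$\frac1K\Big(\kappa I+\sum_{l<j}\Sigma(\hat\pi_{l,\iota})\Big).$$
Since $\Sigma(\hat\pi_{j,\iota})\preceq(\kappa-1)I$, inequality (8) guarantees that these deposits suffice.

When $u_\iota\sim\nu$, the joint law of $u$, $\iota$, and the stopped trajectory is the same as in the actual bandit with an independent uniform $\iota$ and the same stopping rule. We may therefore compute in the actual bandit, where an early stop implies that $\iota$ is bad. Using $\mathbb Ew(\mu_i-u_i)\le D\sqrt{k\delta}$, we obtain
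$$\int r_S\,d\nu\le\frac{\kappa\bar w}K+\mathbb E\big[w(u_\iota)\mathbf 1\{\iota\text{ bad}\}\big]+D\sqrt{k\delta}+\frac T{KN}\cdot\frac{\mathbb ER_T(\theta)}{\sigma n\sqrt T}.\tag{9}$$

The second term tends to zero, because $\mathbb P(\iota\text{ bad})\le K^3/(\delta n)$ and $w(u_\iota)$ has a fixed integrable law. For the last term, put $W_n=n^{-1}\sum_iw(\mu_i)$. Then
$$\frac{\mathbb ER_T(\theta)}{\sigma n\sqrt T}\le\frac{R^*_{n,T}+1}{\sigma n\sqrt T}+\mathbb E\big[W_n\mathbf 1\{W_n>\rho_n\}\big].$$
The final expectation tends to zero by the $L^1$ law of large numbers, since $\mathbb Ew(\mu_1)<\rho$. Thus (9) gives
$$\liminf_n\frac{R^*_{n,T}}{\sigma n\sqrt T}\ge\inf_S\int r_S\,d\nu-\frac{\kappa\bar w}K-D\sqrt{k\delta}.$$
Let $K\to\infty$ and $\delta\to0$. Taking the supremum over $\nu$ and using the continuity of $C$ proves the result. ∎

### A.7 Proof of Lemma 5

Define
$$v_t=\frac{X_t}{\sqrt T},\qquad V_t=\sum_{l\le t}v_lv_l^\top,\qquad b_t=\sum_{l\le t}\frac{v_lY_l}\sigma,\qquad G_t=(I+\delta V_t)^{-1}.$$
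We have $Y_t/\sigma=\langle v_t,\mu\rangle+\zeta_t$. Given $u$, the prior of $\mu$ is $\mathcal N(u,\delta I)$. Its posterior after $t$ stages is therefore $\mathcal N(G_t(u+\delta b_t),\delta G_t)$. Part 1 follows with
$$s_t^2=1+\delta v_t^\top G_{t-1}v_t,\qquad z_t=\frac{G_{t-1}v_t}{s_t},\qquad o_t=\delta v_t^\top G_{t-1}b_{t-1}.$$

The Sherman–Morrison formula gives $G_{t-1}-G_t=\delta z_tz_t^\top$. Hence
$$\sum_{l\le t}z_lz_l^\top=f(V_t),\qquad\text{where}\quad f(V)=\frac{I-(I+\delta V)^{-1}}\delta.$$

Let $\bar X_l$ be the average arm in block $l$. Write $V_{jN}=Q_j+L_j$, where $L_j=(N/T)\sum_{l\le j}\bar X_l\bar X_l^\top$. The matrix $Q_j$ is positive semidefinite, and its $i$th diagonal block is $(N/T)\sum_{l\le j}\Sigma(\hat\pi_{l,i})$. Set
$$E_j=f(V_{jN})-f(Q_j)=(I+\delta Q_j)^{-1}L_j(I+\delta V_{jN})^{-1}.$$
Since inversion reverses the semidefinite order, the first expression shows that $0\preceq E_j\preceq I/\delta$. The second shows that $E_j$ has rank at most $K$. Therefore $\operatorname{tr}E_j\le K/\delta$. Moreover, $f(Q_j)\preceq Q_j$, so $f(V_{jN})\preceq Q_j+E_j$.

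For each $j$, at most $K^2/\delta$ diagonal blocks of $E_j$ have trace greater than $1/K$. Every other diagonal block is at most $I/K$. Since $N/T\le1/K$, a union over $j\le K$ proves part 2. ∎

### A.8 Proof of Theorem 3

Rescale the ball to $\mathcal X=\{x:|x|_p\le1\}$, and let $\pi_0$ be uniform on $\{-1,1\}$. Assumption 2 becomes $2|\mu|_q\le\rho_n$. The normalized regret is
$$\frac{R_T(\theta)}{\sigma n\sqrt T}=|\mu|_q-\frac1{nT}\sum_t\mathbb E\langle X_t,\mu\rangle.$$

We first check that $C_p$ is continuous. Let $0<a<1$. If $Z$ is a $Q$-sample of $\mu$, then adding independent $\mathcal N(0,(1-a^2)Q)$ noise to $aZ$ gives a $Q$-sample of $a\mu$. Any strategy for a prior scaled by $a$ can thus be run under the original prior, with the same costs and with its gain divided by $a$. Hence $aC_p(\rho)\le C_p(a\rho)\le C_p(\rho)$.

*Lower bound.* Fix $\nu$ and $\delta$ with $2(|\nu|_q+\sqrt\delta)<\rho$, and fix $R\ge1$ and $\eta\in(0,1)$. We use the construction of Appendix A.6 with three changes:

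- The strategy plays the image $\check\pi_{j,\iota}$ of $\hat\pi_{j,\iota}$ under clipping to $[-R,R]$.
- Its initial phase has $\kappa'=\lceil R^2+1+\eta K\rceil$ steps, where $K$ is large enough that $\kappa'<K$.
- It plays $0$ if the simulation stops.

This strategy is $\nu$-feasible, because $|X_t|_p\le1$ and $\iota$ is uniform.

For a random variable $x$ and its clipped version $\check x$,
$$\operatorname{Var}x-\operatorname{Var}\check x=\operatorname{Cov}(x-\check x,x+\check x)\le2\big(\mathbb Ex^2\mathbf 1\{|x|>R\}\big)^{1/2}(\mathbb Ex^2)^{1/2}.$$
By Cauchy–Schwarz and $|X_t|_p\le1$, the average over $i$ of
$$\frac1K\sum_j\big(\Sigma(\hat\pi_{j,i})-\Sigma(\check\pi_{j,i})\big)_+$$
is at most $2R^{1-p/2}$. Declare a slot bad also when this quantity exceeds $\eta$. By (8) and the choice of $\kappa'$, the simulation again stops only for bad slots.

Let $\tau$ be an independent uniform stage, and put $x=X_{\tau,\iota}$, so that $\mathbb E|x|^p\le1$. Let $F$ be the event that $\iota$ is bad, or $|x|>R$, or $\tau>(K-\kappa')N$. Then
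$$\mathbb P(F)\le\frac{K^3}{\delta n}+\frac{2R^{1-p/2}}\eta+R^{-p}+\frac{\kappa'}K+\frac KT.$$
Outside $F$, the strategy reproduces $x$ without change. Hölder's inequality therefore bounds the normalized reward of the policy by
$$\mathbb E[x\mu_\iota]\le\frac{KN}T\int\Gamma_S\,d\nu+\big(\mathbb E|u_\iota|^q\mathbf 1_F\big)^{1/q}+\sqrt\delta.$$

By the law of large numbers and Jensen's inequality, $|\mu|_q$ converges in $L^1$ to a number in $[\,|\nu|_q,\ |\nu|_q+\sqrt\delta\,]$. Parameters violating Assumption 2 thus contribute $o(1)$ to the Bayes regret. Let $n$, $K$, and $R$ tend to infinity, in this order, and then let $\eta,\delta\to0$. The lower limit of the normalized minimax regret is at least the expression in braces in (4). Taking the supremum and using continuity gives $C_p(\rho)$.

*Upper bound.* Fix $\bar L>\rho/2$ and $\eta,\delta\in(0,1)$, and write $C^*=C_p(2\bar L)$. The *state* of $\mu\in\mathbb R^n$ is $(\nu_\mu,|\mu|_q)$, where $\nu_\mu$ is its empirical distribution. For large $n$, all allowed states lie in
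$$\mathcal K=\{(\nu,L):|\nu|_q\le L\le\bar L\}.$$
With the weak topology on $\nu$, this is a compact metrizable space. All $o(1)$ terms below are uniform in $\mu$.

*Step 1: a plan for each state.* Fix $(\nu,L)\in\mathcal K$ and put $G=(L^q-|\nu|_q^q)^{1/q}$. This accounts for a vanishing fraction of large coordinates. We claim that there are a $K$-step strategy $S$ on the line and numbers $b_1,\dots,b_K\in[0,1]$, with average $\bar b$, such that
$$\int c_j\,d\nu+b_j^p<1\quad\text{for all }j,\qquad \int\Gamma_S\,d\nu+G\bar b>L-C^*-\eta.\tag{10}$$

Give weight $1-\gamma$ to $\nu$ and weight $\gamma$ to a point $h\ge0$, chosen so that the mixture has $q$-norm $L$. By (4), some strategy $S'$ is feasible for this mixture and has gain greater than $L-C^*-\eta/2$. Let $c'_j$ be its costs, and set $b_j'=(\gamma c'_j(h))^{1/p}\le1$. By Jensen's inequality, the atom contributes at most $\gamma^{1/q}h\,\bar b'$ to the gain. Also $\gamma^{1/q}h\to G$ as $\gamma\to0$.

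Let $S$ follow $S'$ with probability $(1-\gamma)^2$ and otherwise play $0$. Set $b_j=(1-\gamma)b_j'$. The first expression in (10) is then at most $1-\gamma$, and the second inequality holds for small $\gamma$.

*Step 2: large coordinates.* The policy starts with a pilot batch. Apply Lemma 4 with $A=\{-1,1\}$, $N=\delta T$, and every $\pi_i=\pi_0$. This gives independent $y_i\sim\mathcal N(\mu_i,1/\delta)$, at normalized regret at most $4\bar L\delta+o(1)$. With probability $1-o(1)$, we have $|y-\mu|_2\le2/\sqrt\delta$.

Consider a plan with actions in $[-R,R]$, and let $H=\{i:|y_i|>M\}$. On the preceding event, $|H|/n\le(\bar L+2/\sqrt\delta)/M$. Since $1<q<2$, Hölder's inequality lets us fix $M$, depending on the plan, so that
$$R\,|\mu\mathbf 1_H|_1+2\,|(y-\mu)\mathbf 1_H|_q\le\eta.\tag{11}$$
Let $\lambda(s)$ be the probability that a $\mathcal N(s,1/\delta)$ variable lies in $[-M,M]$, and define
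$$\tilde G(\nu,L)=\Big(L^q-\int|s|^q\lambda(s)\,d\nu(s)\Big)^{1/q}.$$
This function is continuous on $\mathcal K$ and is at least $G$. Since $|s|^{2q}\lambda(s)$ is bounded, Chebyshev's inequality shows that $|\mu\mathbf 1_H|_q-\tilde G(\nu_\mu,|\mu|_q)\to0$ in probability.

As in Lemma 1, the functions $c_j$ and $\Gamma_S$ are continuous. They satisfy $c_j\le R^p$ and $|\Gamma_S(s)|\le R|s|$, so their integrals are continuous on $\mathcal K$. Thus (10), with $\tilde G$ in place of $G$, holds with a uniform margin on a neighborhood of the original state. Choose finitely many plans whose neighborhoods cover $\mathcal K$.

*Step 3: selecting a plan.* Put $e(s)=\mathbb E|s+\xi/\sqrt\delta|^q-|s|^q$, with $\xi$ standard Gaussian. This function is continuous. It is bounded because the derivative of $|s|^q$ is Hölder continuous. The map
$$(\nu,L)\longmapsto\Big(t\mapsto \exp\Big(-\frac{t^2}{2\delta}\Big)\int \exp(\mathrm its)\,d\nu(s),\ \ L^q+\int e\,d\nu\Big)$$
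is continuous and injective from $\mathcal K$ into $L^2(\mathcal N(0,1))\times\mathbb R$. Its inverse is therefore uniformly continuous.

The empirical characteristic function of $y$, paired with $|y|_q^q$, is an unbiased estimate of the image of the true state. Its mean squared error is $O(1/n)$. For the second component, this follows from the Gaussian Poincaré inequality and $2q-2\le q$. Projecting onto the image and inverting gives a uniformly consistent estimate of the state. Using a Lebesgue number of the finite cover, the policy selects, with probability $1-o(1)$, a plan whose neighborhood contains the true state.

*Step 4: executing the plan.* Choose $x^\circ$ supported on $H$ with $|x^\circ|_p\le1$ and $\langle x^\circ,y\rangle/n=|y\mathbf 1_H|_q$. Then
$$\langle x^\circ,\mu\rangle/n\ge|\mu\mathbf 1_H|_q-2|(y-\mu)\mathbf 1_H|_q.$$
In batch $j$, hold the coordinates in $H$ at $b_jx^\circ$. On the other coordinates, run Algorithm 1 with $S$. The fixed coordinates contribute only an intercept.

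Given the pilot, the copies of $S$ are independent by Lemma 4. The weight $N_0/(N+N_0)$ tends to zero. By the margin in (10) and Hoeffding's inequality, a proposed arm lies outside $\mathcal X$ with probability $\exp(-\Omega(n))$. Conditioning on acceptance at most doubles this probability, and there are $O(n^2)$ stages. If such an arm occurs, the policy plays $0$ instead for all remaining stages. This changes the normalized regret by $o(1)$.

Acceptance changes the law of a list by at most $\varepsilon$ in total variation. By (10) and (11), the normalized reward averaged over the batches is therefore at least
$$|\mu|_q-C^*-2\eta-O(\varepsilon R\bar L)-o(1),$$
where $R$ is now the largest range among the finitely many plans. The batches contain between $T$ and $(1+2\varepsilon+o(1))T$ stages, and stopping at the horizon only reduces regret. Letting $\varepsilon\to0$ gives
$$\limsup_n\frac{R^*_{n,T}}{\sigma n\sqrt T}\le C^*+2\eta+4\bar L\delta.$$
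Let $\eta,\delta\to0$ and $\bar L\downarrow\rho/2$. ∎

### A.9 Proof of Theorem 4

*Lower bound.* Let $\mu$ be uniform on $\{-h,h\}$, and consider any $K$-step strategy. Let $Z_j$ be the sum of its first $j$ samples, and put $a_j=m(\pi_j)$. The posterior mean of $\mu/h$ is $M_j=\tanh(hZ_j)$. Define
$$\psi(z)=z\operatorname{artanh}z=\sum_{i\ge1}\frac{z^{2i}}{2i-1}.$$
Since $\Sigma(\pi_l)\le1-a_l^2$,
$$\mathbb E\psi(M_j)=\mathbb E[\mu Z_j]\le\frac{h^2}K\sum_{l\le j}(1-\mathbb Ea_l^2).$$

For $t\in[(j-1)/K,j/K)$, let $\alpha(t)=(\mathbb Ea_j^2)^{1/2}$. Define $g(t)\in[0,1)$ by $\psi(g(t))=h^2\int_0^t(1-\alpha^2)$, and put $G=g(1)$. The function $\psi$ is convex and increasing in $z^2$, so Jensen's inequality gives $\mathbb EM_{j-1}^2\le g(t)^2$. By Cauchy–Schwarz, the expected reward at step $j$ is at most $h\alpha(t)g(t)$.

Let $\omega=(G+\sqrt{G^2-g^2})/2$. Since $4\omega(G-\omega)=g^2$, the arithmetic–geometric mean inequality gives $\alpha g\le G-\omega+\omega\alpha^2$. The Bayes regret is therefore at least
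$$h(1-G)+h\int_0^1(1-\alpha^2)\,\omega\,dt=h(1-G)+\frac{F(G)}h,$$
where a change of variables gives
$$F(G)=\int_0^G\frac{G+\sqrt{G^2-g^2}}2\,\psi'(g)\,dg=\sum_{i\ge1}\frac{G^{2i+1}}{4i-2}\Big(1+\frac{(2i)!!}{(2i+1)!!}\Big).$$

The function $F$ is convex. Choose $h^2=F'(4/5)$, so that the lower bound is minimized at $G=4/5$. Its value there is at least $2\sqrt{F(4/5)/5}$. The first six terms of the series for $F(4/5)$ exceed
$$0.4266,\quad0.0837,\quad0.0305,\quad0.0134,\quad0.0065,\quad0.0033,$$
respectively. Hence $F(4/5)>0.564$, and $C(\infty)>0.67$.

*Upper bound.* While $\pi_0$ is played, the cumulative sample is a Brownian motion with drift $\mu$, observed at multiples of $1/K$. Play $\pi_0$ until this sample leaves $(-b,b)$, and then commit to its sign. As $K\to\infty$, the exit time and side converge almost surely to those under continuous monitoring. Since regret is at most $2|\mu|$, dominated convergence applies under every prior in (2). It thus suffices to bound the regret of the continuous test.

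By symmetry, take $\mu>0$, and put $z=\tanh(\mu b)$. Let $\tau$ be the exit time. Without drift, the exit side is symmetric and independent of $\tau$. The likelihood ratio at exit is $\exp(\pm\mu b-\mu^2\tau/2)$. Under drift $\mu$, the exit sign is therefore still independent of $\tau$, and has mean $z$. Optional stopping gives $\mathbb E\tau=bz/\mu$. The regret is
$$\mu-\mu z\,\mathbb E(1-\tau)_+\le\mu(1-z)+bz^2=\frac{(1-z)\operatorname{artanh}z}b+bz^2.$$

Choose $b^2=\frac58(\log3-\frac59)<\frac12$. The second derivative of the right side in $z$ is
$$2b-\frac2{b(1+z)^2(1-z)}\le2b-\frac1b<0,$$
and its first derivative vanishes at $z=4/5$. Its maximum is therefore
$$\frac{\log3}{5b}+\frac{16b}{25}<0.751.\qquad∎$$
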